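# Instrumental Variable Estimands with Hidden Versions of Treatment: A Proof by Net Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary treatment often conceals several versions with different effects. Harris (2022) shows that under net uniform unordered monotonicity the instrumental variable (IV) estimand is nonetheless a convex average of those effects among surviving compliers. I prove this theorem from the definitions by subtracting a variable treatment fee from the outcome. One substitution then gives an identity between two lines, whose slope is the first stage (up to sign) and whose root is the estimand. The same identity shows exactly how far the monotonicity condition can be weakened: defiers need only be offset in total, rather than version by version.

## 1 Introduction

Data often record that a person was treated without recording how. A training indicator pools short courses with apprenticeships, and a surgery indicator pools different procedures. An instrument may then move people between versions of treatment as well as into treatment, and the IV estimand may weight some versions negatively. The main theorem of Harris (2022, Theorem 3) rules this out when the defiers of each version can be offset by compliers of that version who are equally numerous and have the same mean effect. This paper gives a simpler proof.

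The existing argument follows Imbens and Angrist (1994) and Angrist, Imbens, and Rubin (1996) in treating the estimand as a ratio. It decomposes the numerator by compliance type, subdivides the compliers, and cancels terms. It then does all three again for the denominator. The cancellation idea is due to de Chaisemartin (2017), whose theorem for a single version of treatment is the closest predecessor of Harris's. Among later papers, Nibbering, Oosterveen, and Silva (2026) use a ratio decomposition for clustered treatments and assume the offending types away, while Tsao, Muandet, Eberhardt, and Perković (2026) study aggregates of continuous components with constant effects. I know of no proof of Harris's theorem other than the original.

I work instead with the net outcome $Y-tD$, where $t$ is a fee charged for any version of treatment. The IV estimand is the fee at which the instrument has no effect on the mean net outcome. Offsetting compliers stand in for defiers at every fee, so this is also the fee at which the remaining compliers break even. It is therefore their mean treatment effect.

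The net outcome is a standard device in IV inference, due to Anderson and Rubin (1949) and used with heterogeneous effects by Baiocchi, Small, Lorch, and Rosenbaum (2010). My contribution is to use it for this theorem. The original proof is already elementary, so the gain is one of economy: the two decompositions and two cancellations become a single substitution. That substitution can be reversed, which gives a necessary and sufficient condition and settles a case Harris leaves for future study.

Section 2 proves the main theorem, its two special cases, and the sharp version. Section 3 proves the remaining theorem in Harris (2022), on his factor model. Section 4 concludes, and the Appendix explains how two of his conditions must be read.

## 2 IV Estimands as Break-Even Fees

This section first sets out the model and conditions. No calculation is made before the proof of Theorem 1, and that proof cites no other result.

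### 2.1 Potential Outcomes with Hidden Versions

I use Harris's model and suppress the individual subscript. There are $L$ versions of treatment, and $\ell=0$ denotes no treatment. The indicator $D_\ell(w)$ equals one if the individual chooses option $\ell$ when the instrument $Z$ is set to $w$, so $\sum_{\ell=0}^L D_\ell(w)=1$. Option $\ell$ yields an integrable potential outcome $Y(\ell)$, and its effect is $\Delta_\ell=Y(\ell)-Y(0)$. The researcher sees only $Z$ and

$$
D=\sum_{\ell=1}^L D_\ell(Z),\qquad Y=\sum_{\ell=0}^L D_\ell(Z)\,Y(\ell).
$$

Fix two instrument values $z$ and $z'$, and let $P(w)=\mathbb E[D\mid Z=w]$. For a continuous instrument, conditioning on $Z=w$ refers to a fixed conditional law concentrated on that event. Sums without limits run over $\ell=1,\dots,L$.

**Condition 1 (Independence and Exclusion).** *For $w\in\{z,z'\}$ and $\ell=0,\dots,L$, the pair $(D_\ell(w),Y(\ell))$ has the same distribution given $Z=w$ as in the population.*

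This combines Harris's Conditions 1 and 2. He states them separately but uses them jointly to pass from his equation (2) to his equation (3). The Appendix shows that the theorem fails under separate independence alone.

**Condition 2 (Relevance).** $P(z)\neq P(z')$.

This is just what is needed to define the IV estimand,

$$
\pi=\frac{\mathbb E[Y\mid Z=z]-\mathbb E[Y\mid Z=z']}{P(z)-P(z')}.\tag{1}
$$

Since $\pi$ depends only on the distribution of $(Y,D,Z)$, any parameter equal to it is identified.

### 2.2 Offsetting Defiers

Let $C_\ell$ indicate the $\ell$ compliers, who choose version $\ell$ at $z$ but not at $z'$. Let $F_\ell$ indicate the $\ell$ defiers, who do the reverse. Thus $D_\ell(z)-D_\ell(z')=C_\ell-F_\ell$.

**Condition 3 (Net Uniform Unordered Monotonicity).** *For each $\ell\ge1$ there is an indicator $C^f_\ell\le C_\ell$ such that $\Pr(C^f_\ell=1)=\Pr(F_\ell=1)$ and, if this probability is positive, $\mathbb E[\Delta_\ell\mid C^f_\ell=1]=\mathbb E[\Delta_\ell\mid F_\ell=1]$.*

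This is Harris's Condition 7, imposed only on the comparison at hand. The surviving compliers are indicated by $C^s_\ell=C_\ell-C^f_\ell$. Write

$$
P^s_\ell=\Pr(C^s_\ell=1),\qquad P^s=\sum_\ell P^s_\ell,\qquad \tau_\ell=\mathbb E[\Delta_\ell\mid C^s_\ell=1],
$$

with $\tau_\ell=0$ if $P^s_\ell=0$.

**Theorem 1 (Harris, 2022, Theorem 3).** *Under Conditions 1–3, $P^s=P(z)-P(z')>0$ and*

$$
\pi=\sum_\ell\frac{P^s_\ell}{P^s}\,\tau_\ell .\tag{2}
$$

*In particular, the weights are nonnegative and sum to one.*

*Proof.* Let $t$ be real. When $Z=w$, the net outcome $Y-tD$ equals $D_0(w)Y(0)+\sum_\ell D_\ell(w)(Y(\ell)-t)$. Apply Condition 1 to each term and put $D_0(w)=1-\sum_\ell D_\ell(w)$:

$$
\mathbb E[Y-tD\mid Z=w]=\mathbb E[Y(0)]+\sum_\ell\mathbb E[D_\ell(w)(\Delta_\ell-t)].\tag{3}
$$

Subtracting the case $w=z'$ from the case $w=z$ gives

$$
\big(P(z)-P(z')\big)(\pi-t)=\sum_\ell\mathbb E[(C_\ell-F_\ell)(\Delta_\ell-t)]=\sum_\ell P^s_\ell\,(\tau_\ell-t).\tag{4}
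$$

The last step replaces $F_\ell$ by $C^f_\ell$, a group of the same size and mean effect. Comparing slopes in $t$ gives $P^s=P(z)-P(z')$, which is nonzero and hence positive. Setting $t=\pi$ gives (2). ∎

Equations (3) and (4) replace Harris's equations (2), (3), and (8), together with the separate expansions of the reduced form and the first stage in his proof.

The result also has a direct reading. Everyone chooses exactly one option at $z$, so the groups $\{C^s_\ell=1\}$ are disjoint. Their union is a single subpopulation whose size is the first stage, and $\pi$ is its mean gain from the versions its members choose at $z$.

### 2.3 Constant Effects and No Defiers

Harris proves two further theorems about $\pi$, and both can be read from (4). Let $P_\ell(w)=\mathbb E[D_\ell(w)]$ and

$$
\omega_\ell=\frac{P_\ell(z)-P_\ell(z')}{P(z)-P(z')}.
$$

These weights sum to one by Condition 1.

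**Corollary 1 (Harris, 2022, Theorems 1 and 2).** *Assume Conditions 1 and 2.*

*(a) If each $\Delta_\ell$ is a constant $\lambda_\ell$, then $\pi=\sum_\ell\omega_\ell\lambda_\ell$. The weights are nonnegative if the differences $P_\ell(z)-P_\ell(z')$, $\ell\ge1$, are all nonnegative or all nonpositive.*

*(b) If $D_\ell(z)\ge D_\ell(z')$ for everyone and every $\ell\ge1$, or the reverse inequality holds for everyone and every $\ell\ge1$, then $\pi=\sum_\ell\omega_\ell\,\mathbb E[\Delta_\ell\mid D_\ell(z)\ne D_\ell(z')]$ with nonnegative weights. Terms of weight zero are omitted.*

*Proof.* (a) The first equality in (4) does not use Condition 3. At $t=\pi$ it gives $\sum_\ell\omega_\ell(\lambda_\ell-\pi)=0$. Numbers with a common sign have nonnegative ratios to their sum.

(b) Exchanging $z$ and $z'$ changes neither side of the claim, so assume there are no defiers. Apply Theorem 1 with $C^f_\ell=0$. ∎

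Part (a) needs only that $Y(0)$ and each $D_\ell(w)$ be separately independent of $Z$. In that case (3) follows directly from $Y-tD=Y(0)+\sum_\ell D_\ell(Z)(\lambda_\ell-t)$.

### 2.4 Offsetting Defiers across Versions

The substitution in (4) takes place inside a sum over versions. It is therefore enough that it preserve the sum.

**Condition 4 (Pooled Offsetting).** *The indicators $C^f_\ell\le C_\ell$ satisfy*

$$
\sum_\ell\mathbb E[C^f_\ell]=\sum_\ell\mathbb E[F_\ell]\qquad\text{and}\qquad\sum_\ell\mathbb E[C^f_\ell\Delta_\ell]=\sum_\ell\mathbb E[F_\ell\Delta_\ell].
$$

Condition 4 has two equations where Condition 3 has $2L$, and it cannot be weakened further. For $L=1$, the following equivalence is due to de Chaisemartin (2017).

**Theorem 2.** *Assume Conditions 1 and 2, and define surviving compliers from any indicators $C^f_\ell\le C_\ell$. Then $P^s=P(z)-P(z')$ and (2) both hold if and only if Condition 4 holds.*

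*Proof.* The two conclusions say that the left and right members of (4) have the same nonzero slope and the same root, that is, that they agree for every $t$. The left member always equals the middle one. The middle member exceeds the right one by $\sum_\ell\mathbb E[(C^f_\ell-F_\ell)(\Delta_\ell-t)]$, which vanishes for every $t$ exactly when Condition 4 holds. ∎

At the end of his Section 2.4, Harris suggests that people who switch between equally effective versions should offset themselves. Theorem 2 confirms this. Suppose that nobody leaves treatment altogether when the instrument moves from $z'$ to $z$, and let $C^f_\ell$ indicate those who switch into $\ell$ from another version. Then $\sum_\ell C^f_\ell$ and $\sum_\ell F_\ell$ both indicate the switchers, and $\sum_\ell(C^f_\ell-F_\ell)\Delta_\ell$ is the gain from switching. If this gain has mean zero, $\pi$ is the mean effect among new entrants to treatment. The same switching term appears in Lemma 1 of Nibbering, Oosterveen, and Silva (2026).

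For example, let half the population move from no treatment to version 1. Let the other half move from version 2 to version 1, with no change in outcome. Condition 4 holds, but Condition 3 fails because version 2 has defiers and no compliers.

## 3 Component Effects in the Factor Model

Harris's remaining theorem concerns a linear model with controls $X$, outcomes $Y_1,\dots,Y_J$, and $K\ge L$ instruments:

$$
Y_j=X\alpha_j+\sum_\ell D_\ell\lambda_{\ell j}+\xi_j,\qquad D_\ell=X\gamma_{x\ell}+\sum_{k=1}^K Z_k\gamma_{k\ell}+u_\ell .\tag{5}
$$

Let $b_k(V)$ be the coefficient on $Z_k$ in the population regression of $V$ on $(X,Z)$, assumed well defined. Independence and exclusion here require $b_k(u_\ell)=b_k(\xi_j)=0$. Relevance requires $\gamma_k=\sum_\ell\gamma_{k\ell}\ne0$. Put $\theta_{k\ell}=\gamma_{k\ell}/\gamma_k$, and let $\Pi$ be the $K\times J$ matrix of IV estimands $\pi_{kj}=b_k(Y_j)/b_k(D)$.

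The normalized component effects $\lambda^r$ are defined by a factorization $\Pi=\theta^r\lambda^r$. The $K\times L$ matrix $\theta^r$ has rows summing to one, and its first $L$ rows form the identity matrix.

**Theorem 3 (Harris, 2022, Theorem 4).** *In every such factorization, and for every $k\le L$, the parameter $\lambda^r_{kj}$ is identified and equals $\sum_\ell\theta_{k\ell}\lambda_{\ell j}$. The weights $\theta_{k\ell}$ are nonnegative if instrument $k$ has uniform treatment responses, meaning that $\gamma_{k1},\dots,\gamma_{kL}$ are all nonnegative or all nonpositive.*

*Proof.* Row $k$ of $\Pi=\theta^r\lambda^r$ reads $\lambda^r_{kj}=\pi_{kj}$, which is identified. Applying the linear map $b_k$ to (5) gives $b_k(Y_j-tD)=\sum_\ell\gamma_{k\ell}(\lambda_{\ell j}-t)$. The left side vanishes at $t=\pi_{kj}$, which gives the formula. The sign claim follows as in Corollary 1(a). ∎

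The original proof inverts the block $\theta_L$ formed by the first $L$ rows of $\theta$, and so implicitly assumes that it is nonsingular. Inversion is needed only to exhibit a factorization, namely Harris's $\theta^r=\theta\theta_L^{-1}$ and $\lambda^r=\theta_L\lambda$. The rows of this $\theta^r$ sum to one because those of $\theta$ and $\theta_L$ do. Uniqueness and interpretation of $\lambda^r$ require neither the inversion nor a count of parameters.

## 4 Conclusion

The IV estimand is the treatment fee that makes the instrument irrelevant to the mean net outcome. Once it is viewed this way, Harris's theorem follows from one substitution of compliers for defiers. The substitution is valid exactly when the two groups have the same total size and total effect. Researchers who defend an instrument on these grounds therefore need not argue that defiers are offset within each unobserved version of treatment.

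## Appendix A: Reading the Original Conditions

Conditions 1 and 3 above are worded differently from their counterparts in Harris (2022). In each case I adopt the reading that his proof uses. The literal alternative makes the theorem either false or vacuous.

**Separate independence is not enough.** Let $L=1$, and let $Z$ and $U$ be independent and uniform on $\{0,1\}$. Take $(z,z')=(1,0)$ and

$$
D_1(w)=wU,\qquad Y(0)=0,\qquad Y(1)=\mathbf 1\{U=Z\}.
$$

Each potential treatment and each potential outcome is, by itself, independent of $Z$. The first stage is $1/2$, and there are no defiers. Since $Y=D=ZU$, we have $\pi=1$. Yet the surviving compliers are those with $U=1$, and their mean effect is $\Pr(Z=1)=1/2$. So (2) fails.

**Offsetting applies to one ordering of each pair.** Harris states his Condition 7 for all $z,z'$. At $(z,z')$ it implies $\mathbb E[C_\ell]\ge\mathbb E[F_\ell]$ for every $\ell\ge1$, and hence $P(z)\ge P(z')$. Imposing it in both orders would make $P$ constant and contradict relevance. It must therefore be read as holding once each pair is suitably ordered. Because (1) is symmetric in $z$ and $z'$, Theorem 1 then covers every comparison for which the estimand is defined.
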